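# The Worst-case Divergence Rate of the Direct Extension of ADMM for Three-block Convex Minimization is 1.03909…

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, Ye and Yuan showed that the direct extension of the alternating direction method of multipliers (ADMM) to three blocks can diverge; in their example the error grows like $(1.0278\ldots)^k$. We determine the fastest possible divergence. Let $\rho_*=1.03909\ldots$ be the positive root of $4\rho^6+47\rho^4-48\rho^2-8=0$. For every three-block convex problem with a KKT point and solvable subproblems, the error in the multiplier and in the vectors $A_jx_j$ after $k$ iterations is at most $C\rho_*^k$ times the initial error. The constant $C$ is independent of the data, the dimensions and the penalty parameter. An explicit linear system attains the rate $\rho_*$ for every penalty parameter and almost every starting point. For $m$ blocks, we find the exact worst rate for equality-constrained convex quadratic programs. For general convex problems we show that the worst rate is below $1+\sqrt2$ and tends to $1+\sqrt2$, and we determine it up to $O(m^{-2})$.

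**Keywords.** Alternating direction method of multipliers, Divergence rate, Convex programming, Zames–Falb multipliers

## 1 Introduction

This paper concerns the separable convex program

$$\min\Big\{\sum_{j=1}^m\theta_j(x_j)\ \Big|\ \sum_{j=1}^mA_jx_j=b,\ \ x_j\in\mathcal X_j\Big\},\tag{1.1}$$

with convex functions $\theta_j:\mathbb R^{n_j}\to\mathbb R$, closed convex sets $\mathcal X_j$, matrices $A_j\in\mathbb R^{p\times n_j}$ and $b\in\mathbb R^p$. Our main interest is the case $m=3$. For a penalty parameter $\beta>0$, the augmented Lagrangian is

$$\mathcal L(x_1,\dots,x_m,\lambda)=\sum_j\theta_j(x_j)-\Big\langle\lambda,\sum_jA_jx_j-b\Big\rangle+\frac\beta2\Big\|\sum_jA_jx_j-b\Big\|^2,$$

and the direct extension of ADMM reads

$$\begin{cases}x_j^{k+1}\in\operatorname{Argmin}\{\mathcal L(x_1^{k+1},\dots,x_{j-1}^{k+1},x_j,x_{j+1}^k,\dots,x_m^k,\lambda^k)\mid x_j\in\mathcal X_j\},\quad j=1,\dots,m,\\[2pt] \lambda^{k+1}=\lambda^k-\beta\big(\sum_jA_jx_j^{k+1}-b\big).\end{cases}\tag{1.2}$$

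We assume throughout that these minimizers exist. They need not be unique.

For $m=2$, (1.2) is the classical ADMM, which converges under standard assumptions; see [2]. For $m=3$, Chen, He, Ye and Yuan [3, Theorem 3.1] found a linear system on which it diverges for every $\beta$. The iteration matrix of that example has spectral radius $1.0278\ldots$, and they report $1.0087$ for a strongly convex variant. Sun, Luo and Ye [12] observed numerically that divergence is common for several kinds of random data. Xu and Wang [16] recently constructed periodic orbits for problems with $A_3=I$. Convergence can be restored by further assumptions [7] or, under error bounds, by a small dual step [4].

These results leave open how severe the failure can be. We know of no earlier determination of the worst rate of divergence, even for linear systems. For general convex problems there is no iteration matrix, and switching between active sets might be expected to produce faster growth than any linear system does.

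Our main result, Theorem 3.1, is the sharp form of the theorem of [3]. For three blocks and problems with a KKT point, the worst amplification of the error in $k$ iterations lies between two absolute positive multiples of $\rho_*^k$, where

$$4\rho_*^6+47\rho_*^4-48\rho_*^2-8=0,\qquad\rho_*=1.03909\ldots.\tag{1.3}$$

The rate is attained by a linear system. Thus nonsmoothness, set constraints and high dimension cannot increase it.

The upper bound uses the multiplier method of Zames and Falb [17]. Exponentially weighted versions of this method were developed in [1, 5], and noncausal weighted ones in [8, 18]. Related techniques were applied to two-block ADMM in [9] and to the exact rate of Nesterov's method in [10]. Our contribution here is a choice of three noncausal multipliers, one for each block, that makes the estimate exact. The example draws on two known ideas. One is the relation between the eigenvalues of ADMM and those of coordinate descent [12]. The other is the extremal configuration for cyclic products of inner products, known as Bargmann invariants [6, 11, 15].

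Section 2 proves the upper bound and Section 3 constructs the example. Section 4 treats problems without a KKT point, strongly convex problems, and more than three blocks. Section 5 concludes.

## 2 An Upper Bound on the Divergence Rate of (1.2)

We split (1.2) into linear relations and inequalities that express convexity, and then combine the two by Parseval's identity. Sections 2.1 and 2.2 apply to any $m$.

### 2.1 A Reformulation of (1.2)

Fix a KKT point $(x^*,\lambda^*)$. That is, $x^*$ is feasible and $\theta_j(x)-\theta_j(x_j^*)\ge\langle\lambda^*,A_j(x-x_j^*)\rangle$ for all $x\in\mathcal X_j$. The scheme does not use $x_1^0$, so we set $x_1^0=x_1^*$. Define the error $E_k$ by

$$y_j^k=A_j(x_j^k-x_j^*),\qquad\mu^k=\frac{\lambda^k-\lambda^*}\beta,\qquad E_k^2=\|\mu^k\|^2+\sum_j\|y_j^k\|^2.\tag{2.1}$$

For $k\ge1$, put

$$f_j^k=\frac{\theta_j(x_j^k)-\theta_j(x_j^*)-\langle\lambda^*,y_j^k\rangle}{\beta}\ge0,\qquad g_j^k=\mu^{k-1}-\sum_{l\le j}y_l^k-\sum_{l>j}y_l^{k-1},$$

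where the second definition includes $j=0$. The optimality condition of the $j$th subproblem gives

$$f\ge f_j^k+\langle g_j^k,y-y_j^k\rangle\quad\text{for }(y,f)=(0,0)\text{ and for }(y,f)=(y_j^l,f_j^l),\ l\ge1.\tag{2.2}$$

The definitions and the multiplier update give, for $k\ge1$,

$$g_{j-1}^k-g_j^k=y_j^k-y_j^{k-1},\qquad g_m^k=\mu^k,\qquad g_0^{k+1}=2\mu^k-\mu^{k-1}.\tag{2.3}$$

We identify a sequence $(a^k)_{k\ge1}$ with the formal power series $a=\sum_{k\ge1}a^kw^k$. With $\nu(w)=w(2-w)$, the relations (2.3) become

$$(1-w)y_j=g_{j-1}-g_j+wy_j^0,\qquad g_0=\nu g_m+wg_0^1-w^2\mu^0.\tag{2.4}$$

Here $\|g_0^1\|\le\sqrt m\,E_0$. We write $[a]_N$ for the truncation of $a$ at degree $N$. For a given $u\in(0,1)$, we set

$$\langle a,a'\rangle_N=\sum_{k=1}^Nu^{2k}\langle a^k,a'^k\rangle .$$

### 2.2 Inequalities Implied by Convexity

Call $\Phi(w)=1-\sum_{n\ge1}a_nw^n$ *admissible* if $a_1\ge a_2\ge\dots\ge0$ and $\sum a_n\le1$. The next lemma is a finite-horizon inequality of Zames–Falb type. We prove it in full because our sequences may grow faster than $u^{-k}$. Monotonicity of the coefficients plays the same role here as in Vigon's work on Wiener–Hopf factors [14].

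**Lemma 2.1.** *Let $\Phi$ and $\Psi$ be admissible, with $\Psi(1)>0$. Then $\langle\Phi y_j,\Psi g_j\rangle_N\ge0$ for all $u\in(0,1)$, $N\ge1$ and $1\le j\le m$.*

**Proof.** We drop the index $j$ and first replace the sequences beyond time $N$ by bounded ones. The series $1/\Psi=\sum_{n\ge0}(1-\Psi)^n$ has summable coefficients. Hence $\hat g=\Psi^{-1}[\Psi g]_N$ has bounded coefficients, and $\hat g^k=g^k$ for $k\le N$.

Put $(\hat y^k,\hat f^k)=(0,0)$ for $k\le0$ and $(\hat y^k,\hat f^k)=(y^k,f^k)$ for $1\le k\le N$. For $k>N$, let $(\hat y^k,\hat f^k)$ maximize $\langle\hat g^k,y\rangle-f$ over these finitely many pairs. By (2.2) and this choice,

$$\langle\hat g^k,\hat y^k-\hat y^l\rangle\ge\hat f^k-\hat f^l\qquad(k\ge1,\ l\in\mathbb Z).\tag{2.5}$$

Write $\Phi=1-\sum a_nw^n$, $\Psi=1-\sum b_nw^n$ and $\Phi(w)\Psi(u^2/w)=\sum_{n\in\mathbb Z}c_nw^n$. The last series converges absolutely for $u^2\le|w|\le1$. For $n\ge1$, admissibility gives

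$$c_n=-a_n+\sum_{l\ge1}a_{n+l}b_lu^{2l}\le0,\qquad c_{-n}=u^{2n}\Big(-b_n+\sum_{l\ge1}b_{n+l}a_lu^{2l}\Big)\le0.$$

Moreover, $\sum c_n=\Phi(1)\Psi(u^2)\ge0$. So $\sum_nc_n\hat y^{k-n}$ is a nonnegative combination of $\hat y^k-\hat y^0$ and the differences $\hat y^k-\hat y^{k-n}$. Since $\Psi\hat g=[\Psi g]_N$, we obtain from (2.5) that

$$\langle\Phi y,\Psi g\rangle_N=\langle\Phi\hat y,\Psi\hat g\rangle_\infty=\sum_{k\ge1}u^{2k}\Big\langle\hat g^k,\sum_nc_n\hat y^{k-n}\Big\rangle\ge\sum_{k\ge1}u^{2k}\sum_nc_n\hat f^{k-n}.$$

For $k\le0$ the last inner sum is nonpositive. Including these indices therefore gives the lower bound

$$\Big(\sum_nc_nu^{2n}\Big)\sum_{k\ge1}u^{2k}\hat f^k=\Phi(u^2)\Psi(1)\sum_{k\ge1}u^{2k}\hat f^k\ge0.$$

All sums converge absolutely because the modified sequences are bounded. □

**Lemma 2.2.** *If $a,a'\ge0$ and $a+a'<1$, then $\Phi(w)=(1-w)^a(1-w/2)^{a'}$ is admissible.*

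**Proof.** Since $\Phi(w)=O(|w|^{a+a'})$ at infinity, the contour in Cauchy's coefficient formula can be moved onto the cut $[1,\infty)$. For $n\ge1$ this gives

$$a_n=\frac{\sin\pi a}\pi\int_1^2\frac{|\Phi(v)|}{v^{n+1}}\,dv+\frac{\sin\pi(a+a')}\pi\int_2^\infty\frac{|\Phi(v)|}{v^{n+1}}\,dv .$$

These numbers are nonnegative and nonincreasing. Their sum is at most $1$ because $\Phi>0$ on $[0,1)$. □

### 2.3 An Inequality on the Critical Circle

The polynomial $2\delta^3-33\delta^2+88\delta-16$ increases on $[0,1]$ and has one root there, $\delta\approx0.196062$. Define

$$\tau=\sqrt{3-\delta},\qquad\eta=1-i\tau,\qquad Z=\frac{8\eta}{4+\delta},\qquad t_0=\frac1{Z-1},\qquad w_0=1-t_0.$$

The cubic equation is equivalent to $2\delta(\delta^2+16\tau^2)=(4+\delta)^2$. We also have

$$8+\eta^3=\delta(3-i\tau),\qquad\eta(3-i\tau)=\delta-4i\tau,\qquad Z-2=-\frac{2(\delta+4i\tau)}{4+\delta}.$$

Together these give $(8+\eta^3)Z(Z-2)=-8$, and hence

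$$\nu(w_0)=\frac{Z(Z-2)}{(Z-1)^2}=-\frac8{\eta^3}.\tag{2.6}$$

Set $\rho_*=1/|w_0|$. Using the cubic once more,

$$\rho_*^2=\frac{|Z-1|^2}{|Z-2|^2}=\frac{\delta^2-72\delta+208}{4(\delta^2-16\delta+48)}=\frac{36-7\delta-2\delta^2}{32}.$$

Elimination of $\delta$ yields (1.3), which has only one positive root.

For the rest of Section 2, let $u=1/\rho_*$ and $\varepsilon=1-u^2\approx0.073824$. For $\varphi\in[0,\pi]$, put

$$w=ue^{-i\varphi},\qquad t=1-w,\qquad s=|t|^2,\qquad d=|1+t|^2=1+\varepsilon+2s,$$

$$\alpha=\arg t,\qquad\gamma=\arg(1+t),\qquad\psi=\frac{\varphi-\gamma}3,\qquad r=(u^2d)^{-1/6}.$$

Then $\operatorname{Re}t=(s+\varepsilon)/2$, $\ 0\le\gamma\le\alpha<\pi/2$, and $\nu(w)=1-t^2=r^{-3}e^{-3i\psi}$. Primes will denote derivatives in $\varphi$. From $t'=i(1-t)$ we get

$$s'=2\operatorname{Im}t,\qquad\alpha'=\frac{\varepsilon-s}{2s},\qquad\gamma'=\frac{1-s}d,\qquad\psi'=\frac{\varepsilon+3s}{3d}.\tag{2.7}$$

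In particular, $s$ increases from $(1-u)^2$ to $(1+u)^2$. Let $\varphi_0$ and $s_0$ correspond to $w_0$, where $t_0\approx0.08231+0.28986i$.

We need the following rounded values. They follow from $\cos\alpha=(s+\varepsilon)/(2\sqrt s)$ and $\cos\gamma=(2+s+\varepsilon)/(2\sqrt d)$.

| $s$ | $0.04$ | $s_0\approx0.090794$ | $0.3$ | $1.6$ |
|---|---|---|---|---|
| $\alpha$ | 1.28225 | 1.29412 | 1.22255 | 0.84780 |
| $\gamma$ | 0.17946 | 0.26168 | 0.40927 | 0.47663 |

Define $\kappa_1,\kappa_2$ by the two linear equations

$$\kappa_1\alpha+\kappa_2\gamma=\gamma,\qquad\kappa_1\alpha'+\kappa_2\gamma'=\alpha'+\psi'\qquad\text{at }\varphi=\varphi_0.\tag{2.8}$$

At that point $\alpha'\approx-0.09345$, $\gamma'\approx0.72423$ and $\psi'\approx0.09192$. Solving (2.8) gives

$$0.197<\kappa_1<0.198,\qquad0.023<\kappa_2<0.024,\qquad0.220<\kappa:=\kappa_1+\kappa_2<0.222.$$

Let $K(w)=(1-w)^{\kappa_1}(2-w)^{\kappa_2}$.

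**Lemma 2.3.** *If $|w|=u$ and $\xi^3=\nu(w)$, then*

$$\operatorname{Re}\frac{K(w)(1-\xi)}{1-w}\ge0.$$

**Proof.** By conjugation it suffices to take $\varphi\in[0,\pi]$. Put

$$\chi=(1-\kappa_1)\alpha-\kappa_2\gamma,\qquad\sigma=\chi+\psi,\qquad\Delta=\chi-\alpha+\gamma=(1-\kappa_2)\gamma-\kappa_1\alpha.$$

The argument of $K/t$ is $-\chi$. So we must prove $r\cos\chi\ge\cos(\sigma+2\pi l/3)$ for $l=0,\pm1$.

*Step 1: reduction to $l=0$.* The equations (2.8) say that $\Delta(\varphi_0)=0$ and $\sigma'(\varphi_0)=0$. Since $Z=(1+t_0)/t_0$, the first gives $\chi(\varphi_0)=-\arg Z=\arctan\tau<\pi/3$. Comparing moduli and arguments in (2.6), we find

$$\sigma=\frac\pi3\quad\text{and}\quad r\cos\chi=\frac12\qquad\text{at }\varphi=\varphi_0.\tag{2.9}$$

By (2.7), $2sd\sigma'$ is a quadratic polynomial in $s$ with leading coefficient $2\kappa$ and constant term $(1-\kappa_1)\varepsilon(1+\varepsilon)$. Hence

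$$\sigma'=\frac{\kappa(s-s_0)(s-s_1)}{sd},\qquad s_1=\frac{(1-\kappa_1)\varepsilon(1+\varepsilon)}{2\kappa s_0}\in(1.5,1.6).\tag{2.10}$$

The maximum of $\sigma$ is thus attained at $\varphi_0$ or at $\pi$, and both values equal $\pi/3$. Consequently

$$0\le\chi\le\sigma\le\pi/3.$$

On this range $\cos(\sigma\pm2\pi/3)\le\cos\sigma$. It remains to show that $G:=r\cos\chi-\cos\sigma\ge0$.

*Step 2: the range $s\le0.04$.* For the principal root $\xi=r^{-1}e^{-i\psi}$ we have

$$1-\xi=\frac{t^2}3\int_0^1(1-vt^2)^{-2/3}\,dv.$$

The argument of the integral is at most $\frac23\arcsin0.04<0.027$ in absolute value. Also $2\alpha-\chi=(1+\kappa_1)\alpha+\kappa_2\gamma$, and $\alpha,\gamma$ increase on this range. So the argument of $e^{-i\chi}(1-\xi)$ lies between $-0.027$ and

$$1.198\cdot1.283+0.024\cdot0.18+0.027<1.569<\pi/2.$$

Therefore $G=r\operatorname{Re}\big(e^{-i\chi}(1-\xi)\big)>0$.

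*Step 3: a differential equation for $G$.* Let $\ell=\frac23\sqrt{s/d}$. From $(\log\nu)'=-2it/(1+t)$ we get $r'=-r\ell\sin(\alpha-\gamma)$ and $\psi'=\ell\cos(\alpha-\gamma)$. Substituting $\chi'=\sigma'-\psi'$ gives

$$G'=r\ell\sin\Delta+\sigma'(\sin\sigma-r\sin\chi).$$

Since $\cos\chi\,(\sin\sigma-r\sin\chi)=\sin\psi-G\sin\chi$, this becomes

$$G'\cos\chi+G\sigma'\sin\chi=D,\qquad D:=r\ell\cos\chi\sin\Delta+\sigma'\sin\psi.$$

By (2.9), $G(\varphi_0)=0$. After multiplication by the integrating factor $\exp\int\sigma'\tan\chi$, the lemma is reduced to

$$(s-s_0)D\ge0\qquad\text{for }s\ge0.04.\tag{2.11}$$

*Step 4: estimates for $\Delta$.* By (2.7),

$$\Delta'=(1-\kappa_2)\frac{1-s}d+\kappa_1\frac{s-\varepsilon}{2s}.$$

Bounding the two terms separately gives

$$\Delta'\ge0.62\quad(0.04\le s\le s_0),\qquad\Delta'\ge0.40\quad(s_0\le s\le0.3).\tag{2.12}$$

The function $2sd\Delta'$ is a concave quadratic in $s$ and is positive at $s_0$. So on any closed subinterval of $[\varphi_0,\pi]$, the minimum of $\Delta$ is attained at an endpoint. As $\Delta(\varphi_0)=\Delta(\pi)=0$, we conclude that $(s-s_0)\Delta\ge0$ for all $s\ge0.04$. The table gives in the same way

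$$\Delta\ge0.157\qquad(0.3\le s\le1.6).\tag{2.13}$$

Finally, $-\kappa_1\pi/2\le\Delta\le\gamma\le\arcsin(u/2)$. Hence $|\Delta|\le\pi/6$ and $|\sin\Delta|\ge0.95|\Delta|$.

*Step 5: proof of (2.11).* For $s\ge s_1$, both terms of $D$ are nonnegative. Let $0.04\le s\le s_1$. We show that the first term of $D$, which has the required sign, dominates the second.

On this range $\operatorname{Re}\nu=1+s-(s+\varepsilon)^2/2\ge1$, so

$$3\sin\psi\le\tan3\psi\le|\operatorname{Im}\nu|\le(s+\varepsilon)\sqrt s.$$

Also $r\ge d^{-1/6}$, $d\ge1$ and $\cos\chi\ge\frac12$, so $r\ell\cos\chi\ge\sqrt s/(3d)$. By (2.10), it suffices to prove

$$0.95\,|\Delta|\ge\kappa(s_1-s)\Big(1+\frac\varepsilon s\Big)|s-s_0|.\tag{2.14}$$

Suppose first that $s\ge0.3$. Since $\varepsilon<s_0$, the right side is at most $\kappa s(s_1-s)\le0.222\cdot0.64<0.143$. By (2.13), the left side exceeds $0.149$.

Now let $s\le0.3$. From $(\sqrt s)'=\operatorname{Im}t/|t|\le1$ we get

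$$|s-s_0|\le(\sqrt s+\sqrt{s_0})\,|\varphi-\varphi_0|.$$

The function $(\sqrt s+\sqrt{s_0})(1+\varepsilon/s)$ is convex in $\sqrt s$. Its values at $s=0.04,\ s_0,\ 0.3$ are below $1.43,\ 1.1,\ 1.1$. By (2.12), the inequality (2.14) on the two sides of $s_0$ thus follows from

$$0.222\cdot1.6\cdot1.43<0.95\cdot0.62,\qquad0.222\cdot1.51\cdot1.1<0.95\cdot0.40.\qquad\square$$

### 2.4 The Bound for Three Blocks

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. If $m=3$ and (1.1) has a KKT point, then every sequence generated by (1.2), with any $\beta>0$, satisfies*

$$E_k\le C\rho_*^kE_0\qquad(k\ge0).$$

**Proof.** Let $Q(w)=u^{1/3}(2-w)^{1/3}$ and

$$\tilde g=\begin{pmatrix}g_1\\Qg_2\\Q^2g_3\end{pmatrix},\qquad\tilde y=\begin{pmatrix}y_1\\Qy_2\\Q^2y_3\end{pmatrix},\qquad S(w)=\begin{pmatrix}0&0&w/u\\1&0&0\\0&1&0\end{pmatrix}.$$

All $3\times3$ matrices act blockwise. Since $\kappa+\frac23<1$, Lemma 2.2 shows that $KQ^{j-1}$ and $Q^{j-1}$ are positive multiples of admissible functions for $j=1,2,3$. Also $Q(1)>0$. Applying Lemma 2.1 to each block and adding, we obtain

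$$\langle K\tilde y,\tilde g\rangle_N\ge0.$$

Because $\nu=(w/u)Q^3$, the relations (2.4) read $K\tilde y=-H\tilde g+e$, where

$$H=\frac K{1-w}(I-QS),\qquad e=\frac K{1-w}\begin{pmatrix}wg_0^1-w^2\mu^0\\wQy_2^0\\wQ^2y_3^0\end{pmatrix}.$$

The scalar functions here are fixed and holomorphic in the unit disc. Hence $\sum_ku^k\|e^k\|\le C_1E_0$ for an absolute constant $C_1$. With $M_N=\max_{k\le N}u^k\|\tilde g^k\|$, we have proved

$$\langle H\tilde g,\tilde g\rangle_N\le C_1E_0M_N.\tag{2.15}$$

We next bound the left side from below. On $|w|=u$, the matrix $S$ is unitary and $(QS)^3=\nu I$. So $H$ is normal, and its eigenvalues have the form $K(1-\xi)/(1-w)$ with $\xi^3=\nu$. By Lemma 2.3, $\operatorname{Re}H:=(H+H^*)/2$ is positive semidefinite on this circle. At $w=u$ it is positive definite, since there $K/(1-w)>0$ and $|\xi|^3=u(2-u)<1$.

The function $\det\operatorname{Re}H$ is therefore nonnegative, real analytic and not identically zero on the circle. It has finitely many zeros, each of finite order. The eigenvalues of $\operatorname{Re}H$ are bounded, so there are a monic polynomial $\Pi$ and a constant $c>0$ such that

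$$\operatorname{Re}H(w)\succeq c\,|\Pi(w)|^2I\qquad(|w|=u).$$

Neither $\Pi$ nor $c$ depends on the problem.

Let $P=[\tilde g]_N$. The series $H\tilde g$ and $HP$ agree up to degree $N$. Parseval's identity on $|w|=u$ gives

$$\langle H\tilde g,\tilde g\rangle_N=\frac1{2\pi}\int_0^{2\pi}P^*(\operatorname{Re}H)P\,d\varphi\ge\frac c{2\pi}\int_0^{2\pi}\|\Pi P\|^2\,d\varphi\ge c\,u^{2(N+\deg\Pi)}\|\tilde g^N\|^2.$$

In the last step we kept only the coefficient of $\Pi P$ of degree $N+\deg\Pi$, which is $\tilde g^N$.

Combining this with (2.15) at every index up to $N$ yields $M_N^2\le C_2E_0M_N$ with $C_2$ absolute. Thus $\|\tilde g^k\|\le C_2E_0u^{-k}$ for all $k$. Multiplication by a function $\sum F_nw^n$ holomorphic in the unit disc preserves such a bound, up to the finite factor $\sum|F_n|u^n$. We may therefore recover $g_1,g_2,g_3$ using $Q^{-1}$ and $Q^{-2}$, and then $g_0$ and the $y_j$ using (2.4). Since $\mu^k=g_3^k$, the theorem follows. □

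## 3 An Example Attaining the Upper Bound

We now construct a linear system on which (1.2) diverges at the rate $\rho_*$. We first describe a family of systems for general $m$, which is also needed in Section 4.

### 3.1 The Iteration for a Cyclic Linear System

Identify $\mathbb C$ with $\mathbb R^2$. Let $\omega=e^{2\pi i/m}$ and $q\in[0,1]$. Consider (1.1) with zero objective, $\mathcal X_j=\mathbb C$ and the constraint

$$\sum_{j=1}^mA_jx_j=0,\qquad A_j=\begin{pmatrix}\sqrt q\\-\sqrt{1-q}\,\omega^{-j}\end{pmatrix}.\tag{3.1}$$

We take the origin as the KKT point. In the variables $(x,\mu)$ the iteration does not depend on $\beta$.

The orthogonal complement of the range of $A_j$ is the complex line spanned by the unit vector $v_j=(\sqrt{1-q},\ \sqrt q\,\omega^{-j})^T$. These vectors satisfy

$$v_0=v_m,\qquad v_j^*v_{j-1}=\zeta:=1-q+q\omega.$$

The optimality condition says that $g_j^k$ is orthogonal to the range of $A_j$. By (2.3), $g_{j-1}^k-g_j^k$ lies in that range. Hence $g_j^k=v_jv_j^*g_{j-1}^k$. It follows that $\mu^k=c_kv_m$ for $k\ge1$, with scalars satisfying

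$$c_{k+1}=\zeta^m(2c_k-c_{k-1})\qquad(k\ge2).\tag{3.2}$$

Suppose that $\zeta^m\nu(w)=1$ for some $w$ with $|w|<1$. The characteristic roots of (3.2) are then $z_1=1/w$ and $z_2=1/(2-w)$, and $|z_2|<1<|z_1|$. Therefore

$$c_k=l_1z_1^k+l_2z_2^k,$$

where $l_1$ and $l_2$ are complex linear functions of the starting point.

The function $l_1$ is not identically zero. Indeed, for $x^0=0$ and $\mu^0=v_m$, the recursion (3.2) holds for all $k\ge0$ with $c_{-1}=c_0=1$. Then $l_1=0$ would force $z_2=1$. Consequently, for all starting points outside a subspace of real codimension two,

$$\lim_{k\to\infty}|w|^k\|\mu^k\|=|l_1|>0.\tag{3.3}$$

### 3.2 The Extremal Three-block System

Take $m=3$ and $q=\frac12(1-\tau/\sqrt3)\approx0.01661$. Let $U$ be the rotation of $\mathbb R^2$ through $-2\pi/3$. In real form, (3.1) has the $4\times6$ coefficient matrix

$$(A_1,A_2,A_3)=\begin{pmatrix}\sqrt q\,I_2&\sqrt q\,I_2&\sqrt q\,I_2\\-\sqrt{1-q}\,U&-\sqrt{1-q}\,U^2&-\sqrt{1-q}\,I_2\end{pmatrix}.\tag{3.4}$$

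For this choice of $q$,

$$\zeta=\frac{e^{i\pi/3}}2\big(1-i\sqrt3(1-2q)\big)=\frac{e^{i\pi/3}\eta}2.$$

So $\zeta^3=-\eta^3/8$, and (2.6) gives $\zeta^3\nu(w_0)=1$. Thus (3.3) holds with $|w|=1/\rho_*$. Together with Theorem 2.4, this proves our main result.

**Theorem 3.1.** *Let $m=3$, let $\rho_*=1.03909\ldots$ be given by (1.3), and let $E_k$ be the error (2.1).*

*(i) For every problem (1.1) with a KKT point, every $\beta>0$ and every sequence generated by (1.2), we have $E_k\le C\rho_*^kE_0$ for all $k$, with an absolute constant $C$.*

*(ii) For the homogeneous linear system with matrix (3.4), every $\beta>0$ and every starting point outside a subspace of codimension two, $\rho_*^{-k}\|\lambda^k\|$ converges to a positive limit.*

*In particular, the supremum of $E_k/E_0$ over all instances in (i) with $E_0>0$ is $\Theta(\rho_*^k)$.*

## 4 Extensions

### 4.1 Problems without a KKT Point

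The same exponential bound holds even if (1.1) is infeasible or has no Lagrange multiplier.

**Theorem 4.1.** *For $m=3$, every sequence generated by (1.2) satisfies $\|\lambda^k\|+\sum_j\|A_jx_j^k\|=O(\rho_*^k)$, with a constant that depends on the instance.*

**Proof.** We use the first iterate as the reference point. Choose $x_1^0$ arbitrarily and let

$$\bar g_j^k=\frac{\lambda^{k-1}}\beta+b-\sum_{l\le j}A_lx_l^k-\sum_{l>j}A_lx_l^{k-1}.$$

Redefine

$$y_j^k=A_j(x_j^k-x_j^1),\qquad g_j^k=\bar g_j^k-\bar g_j^1,\qquad f_j^k=\frac{\theta_j(x_j^k)-\theta_j(x_j^1)}\beta-\langle\bar g_j^1,y_j^k\rangle.$$

The optimality conditions again give $f_j^k\ge0$ and (2.2). The relations (2.4) hold with their initial terms replaced by series with bounded coefficients. Hence the series $e$ in the proof of Theorem 2.4 still satisfies $\sum u^k\|e^k\|<\infty$. That proof bounds $y_j^k$ and $g_3^k=(\lambda^k-\lambda^1)/\beta$ by $O(\rho_*^k)$. □

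### 4.2 Nonsingular Systems and Strongly Convex Objectives

The examples in [3] have a nonsingular coefficient matrix, and one of them has a strongly convex objective. Neither restriction lowers the supremum of the rates.

**Theorem 4.2.** *For each $\rho<\rho_*$ there is a nonsingular three-block $6\times6$ system whose iteration matrix has spectral radius greater than $\rho$ for all $\beta>0$. For each fixed $\beta$, this remains true after adding a suitable separable, strongly convex quadratic objective.*

**Proof.** Append the complex equation $h\sum_j\omega^jx_j=0$ to the system of Section 3.2. For $h>0$, the three rows are nonzero multiples of the rows of a Fourier matrix, so the system is nonsingular. Each $A_j$ is injective, so the iteration matrix in $(x_2,x_3,\mu)$ is continuous in $h$. It is independent of $\beta$, and at $h=0$ its spectral radius is at least $\rho_*$. A small $h$ proves the first assertion. The second follows by the same continuity argument on adding a small multiple of $\sum_j\|x_j\|^2$. □

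### 4.3 More than Three Blocks

Let $R_m$ be the supremum of $\limsup_kE_k^{1/k}$ over all $m$-block problems with a KKT point, all $\beta>0$ and all sequences (1.2). Theorem 3.1 gives $R_3=\rho_*$. Let $\mathcal P_m$ be the convex hull of the $m$th roots of unity, and define $\rho_m$ by

$$\rho_m^{-1}=\min\{|w|:\ \zeta^m\nu(w)=1\text{ for some }\zeta\in\mathcal P_m\}.\tag{4.1}$$

**Theorem 4.3.** *Let $m\ge3$.*

*(i) If the supremum is restricted to convex quadratic $\theta_j$ and $\mathcal X_j=\mathbb R^{n_j}$, then it equals $\rho_m$. It is attained by a system (3.1).*

*(ii) For general convex problems, $\rho_m\le R_m<1+\sqrt2$. As $m\to\infty$, both $\rho_m$ and $R_m$ equal*

$$1+\sqrt2-\frac{(4+3\sqrt2)\pi^2}{8m}+O(m^{-2}).$$

**Proof.** (i) Taking $\zeta=w=1$ shows that $\rho_m\ge1$. In the quadratic case, $(y^k,\mu^k)$ evolves by a fixed linear map. Suppose that this map has an eigenvalue $z$ with $|z|>\rho_m$. By conjugation, we may assume that $w=1/z$ has $\operatorname{Im}w\le0$. Put $t=1-w$.

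An eigenvector gives a complex trajectory $y_j^k=z^kY_j$, $g_j^k=z^kG_j$. By (2.3),

$$tY_j=G_{j-1}-G_j,\qquad G_0=\nu(w)G_m.$$

The vectors $G_1,\dots,G_m$ are not all zero, since otherwise the eigenvector would vanish. The optimality conditions show that $\beta G_j^*Y_j$ is a value of the Hermitian form of $\nabla^2\theta_j$. It is therefore real and nonnegative.

The formulas (2.7) hold on every circle of radius less than one, and show that $\nu(w)$ has an argument in $[-\pi,0]$. Choose $\zeta$ with $\zeta^m\nu(w)=1$ and $0\le\arg\zeta\le\pi/m$. By (4.1), $\zeta\notin\mathcal P_m$, which in this sector means

$$\operatorname{Re}(e^{-i\pi/m}\zeta)>\cos(\pi/m).\tag{4.2}$$

Put $h_j=\zeta^{-j}G_j$, so that $h_0=h_m$, and normalize so that $\sum_{j=1}^m\|h_j\|^2=1$. Then

$$\sum_{j=1}^mh_j^*h_{j-1}=\zeta(1+ta),\qquad a=\sum_{j=1}^m|\zeta|^{-2j}G_j^*Y_j\ge0.$$

The left side belongs to the numerical range of the cyclic shift, which is $\mathcal P_m$. On the other hand, $0\le\arg t<\pi/2$ gives $\operatorname{Re}(e^{-i\pi/m}\zeta t)\ge0$. By (4.2), the right side lies outside $\mathcal P_m$. This contradiction proves the upper bound.

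Adding zero blocks to (3.4) now shows that $\rho_m\ge\rho_*>1$. At a minimizer in (4.1), $\zeta$ lies on the boundary of $\mathcal P_m$. Otherwise we could decrease $|w|$ along a continuous branch of $\nu^{-1/m}$. After multiplying $\zeta$ by a root of unity, we have $\zeta=1-q+q\omega$ for some $q\in[0,1]$. Then (3.3) shows that $\rho_m$ is attained.

(ii) The inequality $\rho_m\le R_m$ follows from (i). We claim that $R_m\le1/u$ whenever $u\in(0,1)$ satisfies

$$|\nu(w)|\cos^m\Big(\frac{\arg\nu(w)}m\Big)<1\qquad\text{for all }|w|=u,\tag{4.3}$$

with the argument taken in $[-\pi,\pi]$. The angle estimate used below is familiar from products of projections; compare [13].

Let $h_j=[g_j]_N$ for $1\le j\le m$, and let $h_0=\nu h_m$. We use the inner product $\langle\cdot,\cdot\rangle_\infty$ and its norm. Lemma 2.1 with $\Phi=1-w$ and $\Psi=1$, together with (2.4), gives

$$\|h_j\|^2\le\langle h_{j-1},h_j\rangle_\infty+O(1)\qquad(N\to\infty).$$

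Also $\|h_0\|\le3\|h_m\|$.

Suppose that $\max_j\|h_j\|$ is unbounded. Divide by this maximum and pass to a subsequence along which the Gram matrices converge. The limit is the Gram matrix of vectors $e_0,\dots,e_m$, not all zero, with

$$\|e_j\|^2\le\langle e_{j-1},e_j\rangle,\qquad\|e_0\|\le3\|e_m\|.$$

Their norms are nonincreasing, so none of them vanishes. The angle $\Theta_j$ between $e_{j-1}$ and $e_j$ is acute, and $\|e_j\|\le\|e_{j-1}\|\cos\Theta_j$. The angle $\Theta$ between $e_0$ and $e_m$ is at most $\sum\Theta_j$. Concavity of $\log\cos$ therefore gives

$$\|e_m\|\le\|e_0\|\cos^m(\Theta/m).\tag{4.4}$$

On $|w|=u$, the function $|\nu|^2$ is affine in $\operatorname{Re}w$, and $\operatorname{Re}\nu$ is concave in $\operatorname{Re}w$. Choose $w_N$ on this circle whose real part is the mean of $\operatorname{Re}w$ under the probability measure proportional to $\|h_m(w)\|^2d\varphi$. Parseval's identity and Jensen's inequality give

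$$\|h_0\|=|\nu(w_N)|\,\|h_m\|,\qquad\langle h_0,h_m\rangle_\infty\le\operatorname{Re}\nu(w_N)\,\|h_m\|^2.$$

At a limit point $w$ of the $w_N$, we obtain $\|e_0\|=|\nu(w)|\|e_m\|$ and $\Theta\ge|\arg\nu(w)|$. Then (4.4) contradicts (4.3). Hence $\sum_ku^{2k}\|g_j^k\|^2<\infty$ for each $j$, and (2.4) gives $E_k=O(u^{-k})$. This proves the claim.

For $u=\sqrt2-1$ we have $|\nu|\le u(2+u)=1$. Equality holds only at $w=-u$, where $\nu=-1$. Thus (4.3) holds for this $u$, and by compactness for a slightly larger one. Hence $R_m<1+\sqrt2$.

For the asymptotic formula, let $0.4\le u\le0.5$ and $w=-ue^{i\vartheta}$ with $|\vartheta|\le\pi$. From $|2-w|^2=(2+u)^2-8u\sin^2(\vartheta/2)$ and $|\arg(2-w)|\le|\vartheta|$, we get

$$\log|\nu|\le\log\big(u(2+u)\big)-\frac{\vartheta^2}{4\pi^2},\qquad|\arg\nu|^2\ge\pi^2-4\pi|\vartheta|.$$

Use $\cos v\le e^{-v^2/2}$ for $|v|\le\pi/2$, and maximize over $\vartheta$. The logarithm of the left side of (4.3) is then at most

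$$\log\big(u(2+u)\big)-\frac{\pi^2}{2m}+\frac{4\pi^4}{m^2}.$$

For large $m$, we therefore have $R_m\le1/u$ when $\log(u(2+u))=\pi^2/(2m)-5\pi^4/m^2$.

Conversely, take $\zeta=(1+\omega)/2$ and $w=-u$ in (4.1). This shows that $\rho_m\ge1/u$ when $u(2+u)=\cos^{-m}(\pi/m)$. In both cases $h:=\log(u(2+u))=\pi^2/(2m)+O(m^{-2})$, and

$$\frac1u=1+\sqrt2-\frac{4+3\sqrt2}4\,h+O(h^2).\qquad\square$$

## 5 Conclusions

The divergence of three-block ADMM discovered in [3] has an exact worst-case rate, the algebraic number $\rho_*=1.03909\ldots$. No convex problem makes the multiplier or the vectors $A_jx_j$ grow faster, and a system of four linear equations attains this rate for every penalty parameter. As the number of blocks grows, the worst rate tends to $1+\sqrt2$ without reaching it.

For $m\ge4$, we have determined the exact rate only for equality-constrained quadratic programs. For general convex problems we have shown that $0\le R_m-\rho_m=O(m^{-2})$. Whether $R_m=\rho_m$ for every $m$ remains open.
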